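\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\title{Sharp Rates from Finite Neural Networks to Deep Stochastic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^d}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
An infinitely wide network is described by a Gaussian process and its kernel. We determine how accurately this describes a network of finite width, on all inputs at once. For a Gaussian ReLU network of width $n$ and any fixed depth on the sphere $\Sph$, $d\ge4$, the Wasserstein distance in $L^2$ to the limiting process has exact order $n^{-3/(2d)}$. The same rate holds in the uniform norm up to logarithms. We also find the exact rate of the kernel for every $d\neq3$. For step activations the exponent of the kernel rate halves with each layer.
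\end{abstract}

\section{Introduction}

Infinite networks connect deep learning with kernel methods. Hazan and Jaakkola \cite[Theorem 1]{HJ} showed that two infinite layers are encoded by a stochastic kernel, which is an expectation over a bivariate Gaussian. For independent weights the analogous formula is now known at every depth, and finite networks are known to converge to the Gaussian process that it defines \cite{Lee,Matthews,Hanin}. This leaves the question of how wide a network must be for the formula to describe it.

On a fixed finite set of inputs the rate in the width $n$ is well understood. For the network as a function, there have been upper bounds without matching lower bounds. For ReLU on $\Sph$, the best Wasserstein bounds in $L^2$ that we know are $n^{-3/(4d+2)}$ for one hidden layer \cite{Klukowski} and $n^{-3/(4d+24)}$ at general depth \cite{Guth}. In the uniform norm, the results for deep networks need a smooth activation \cite{Favaro} or layers of very different widths \cite{BGRS}.

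We prove, for ReLU and every fixed depth, an upper bound of order
\[
r_n=\begin{cases}n^{-1/2},& d\le2,\\ (\log n/n)^{1/2},& d=3,\\ n^{-3/(2d)},& d\ge4.\end{cases}
\]
It holds for the kernel and for the law of the output, and it extends to the uniform norm at the cost of logarithms. We prove that it is optimal for the kernel when $d\ne3$, and for the law of the output when $d\ge4$. Thus for $d\ge4$, width of order $\varepsilon^{-2d/3}$ is necessary and sufficient for accuracy $\varepsilon$.

We first fix the model and the distances. We then estimate the spectrum of a single neuron and derive the upper bound. Next come the lower bounds, the correlated weights of \cite{HJ}, and the uniform norm. We end with the step function, the other non-linearity considered in \cite{HJ}.

\section{Background}
\label{sec:background}

Inputs lie on the unit sphere $\Sph\subset\R^{d+1}$, $d\ge1$, with its uniform probability measure. We write $\|\cdot\|$ for the norm of $L^2(\Sph)$ and $|\cdot|$ for the norm of a feature vector. A kernel is identified with its integral operator. The width is $n\ge2$ and the depth is $L\ge1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $L$ and the fixed covariance function under discussion.

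Until Section \ref{sec:step} the activation is $f(t)=\sqrt2\max(t,0)$. For standard Gaussians $z_1,z_2$ with correlation $t$, the formula of \cite{Cho} reads
\[
\E f(z_1)f(z_2)=\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}=\sum_{i\ge0}\kappa_it^i .
\]
We have $\kappa'(\cos\theta)=1-\theta/\pi$ and $\kappa''(\cos\theta)=1/(\pi\sin\theta)$. Thus $\kappa_0=1/\pi$, $\kappa_1=1/2$, $\kappa_i\asymp i^{-5/2}$ for even $i\ge2$, and the other coefficients vanish. The kernels of the infinite network are $k_0(x,y)=\ip{x,y}$ and $k_\ell(x,y)=\kappa(k_{\ell-1}(x,y))$. Let $GP(k)$ be the centered Gaussian process with covariance $k$, and let $G\sim GP(k_L)$.

The finite network has weights $W_1\in\R^{n\times(d+1)}$, $W_2,\dots,W_L\in\R^{n\times n}$ and $v\in\R^n$, with independent standard Gaussian entries. Starting from $\Phi_0(x)=x$, its features, kernels and output are
\[
\Phi_\ell=n^{-1/2}f(W_\ell\Phi_{\ell-1}),\qquad \hat k_\ell(x,y)=\ip{\Phi_\ell(x),\Phi_\ell(y)},\qquad F=\ip{v,\Phi_L}.
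\]

We compare outputs by $\cW_p(F,G)=\inf(\E\|F-G\|^p)^{1/p}$, where the infimum is over all couplings. We compare kernels by the Bures distance $B(k,k')=\cW_2(GP(k),GP(k'))$. Using $\|\cdot\|_\infty$ in place of $\|\cdot\|$ defines $\cW_p^\infty$ and $B_\infty$. Optimal couplings exist and can be chosen measurably \cite[Corollary 5.22]{Villani}. Given the hidden layers, $F\sim GP(\hat k_L)$, so
\begin{equation}\label{eq:mix}
\cW_2(F,G)^2\le\E B(\hat k_L,k_L)^2,\qquad \cW_2^\infty(F,G)^2\le\E B_\infty(\hat k_L,k_L)^2 .
\end{equation}

Suppose that $a,b$ are feature maps of $k,k'$ into the same Hilbert space. Applying one isonormal Gaussian process to both gives
\begin{equation}\label{eq:feat}
B(k,k')^2\le\int|a(x)-b(x)|^2dx .
\end{equation}
Let $\Lambda(\cdot)$ be the H\"older norm of exponent $1/2$, including the supremum. In this coupling the difference of the two processes has covering numbers at most $(1+C\Lambda(a-b)/u)^{2d}$ at scale $u$. Dudley's entropy bound and Gaussian concentration therefore give
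\begin{equation}\label{eq:featsup}
B_\infty(k,k')\lesssim\Big(\sup_x|a(x)-b(x)|+\frac{\Lambda(a)+\Lambda(b)}{n}\Big)\sqrt{\log n}.
\end{equation}

A kernel of the form $g(\ip{x,y})$ acts by a scalar $\lambda_m(g)$ on the spherical harmonics of degree $m$. These form a space of dimension $\asymp(m+1)^{d-1}$. By \cite[Appendix D]{Bach},
\begin{equation}\label{eq:bach}
\lambda_m(\kappa)\asymp(m+1)^{-d-3}\ \text{ if $m$ is even or $m=1$},\qquad \lambda_m(\kappa)=0\ \text{ otherwise}.
\end{equation}
Let $Q_j$ project onto the degrees with $2^j\le m+1<2^{j+1}$. Its rank is $\asymp2^{jd}$, and the addition theorem gives $\|Q_jg\|_\infty\lesssim2^{jd/2}\|Q_jg\|$.

Let $\Gamma_m$ be the Gegenbauer polynomial of $\Sph$, with $\Gamma_m(1)=1$. Then $\Gamma_m(\cos h)=\E\cos(h\zeta)$ for a random variable with $|\zeta|\le m$ and $\E\zeta^2=m(m+d-1)/d$. Hence
\begin{equation}\label{eq:geg}
1-\Gamma_m(\cos h)\le m^2h^2/2,\qquad 1-\Gamma_m(\cos h)\gtrsim m^2h^2\ \text{ if }0\le mh\le\pi .
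\end{equation}
Let $\gamma$ be a uniformly random great circle with unit speed and a uniform starting point. For $j\ge1$ and $h=\pi2^{-j-1}$ we obtain
\begin{equation}\label{eq:diff}
\|Q_jg\|^2\lesssim\E_\gamma\big[g(\gamma(h))-2g(\gamma(0))+g(\gamma(-h))\big]^2 .
\end{equation}
Indeed, averaging the bracket given $\gamma(0)$ multiplies degree $m$ by $2(\Gamma_m(\cos h)-1)$. On the range of $Q_j$ we have $\pi/4\le mh\le\pi$, so \eqref{eq:geg} and Jensen's inequality apply.

\section{Stochastic kernels for deep networks of finite width}
\label{sec:upper}

We begin with one layer whose inputs are exactly Gaussian. Call a power series $\rho(t)=\sum_i\rho_it^i$ \emph{admissible} if
\begin{itemize}
\item its coefficients are non-negative and sum to one;
\item either $\rho(t)=t$ or $\rho_0\rho_1>0$;
\item $R(s)=\rho(\cos s)$ is $C^2$ near zero, with $R''(s)=R''(0)+O(|s|)$.
\end{itemize}
Then $\rho'(1)=-R''(0)$ is finite. Non-negativity of the coefficients gives
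\begin{equation}\label{eq:nondeg}
1-|\rho(t)|\ge\rho_1(1-|t|).
\end{equation}
Fix an admissible $\rho$. Let $Z$ be the centered Gaussian process with covariance $\rho(\ip{x,y})$, let $\phi=f(Z)$, and let $K=\E\,\phi\otimes\phi$. The kernel of $K$ is $\kappa(\rho(\ip{x,y}))$.

For the kernels $k_\ell$, the eigenvalue decay in the next lemma is due to Bietti and Bach \cite{BB}. We give a short proof that covers all admissible $\rho$.

\begin{lemma}\label{lem:spec}
The series $\kappa\circ\rho$ is admissible, and $\tr(Q_jK)\lesssim2^{-3j}$. The non-zero eigenvalues of $K$ on the range of $Q_j$ are $\gtrsim2^{-j(d+3)}$, and every even degree has a non-zero eigenvalue.
\end{lemma}

\begin{proof}
By \eqref{eq:nondeg}, $\arccos R(s)\asymp|s|$ near zero. So $\tilde R=\kappa\circ R$ satisfies
\[
\tilde R''=\kappa''(R)R'^2+\kappa'(R)R''=R''(0)+O(|s|).
\]
The conditions on the coefficients follow from $\kappa_0,\kappa_1>0$. For $g=\phi$, the right side of \eqref{eq:diff} has expectation $6-8\tilde R(h)+2\tilde R(2h)=O(h^3)$. This proves the trace bound.

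If $\rho(t)=t$, the eigenvalue bound is \eqref{eq:bach}. Otherwise, let $S_i$ be the random walk whose steps have generating function $\rho^2$. The coefficient $c_m$ of $t^m$ in $\kappa\circ\rho$ satisfies
\[
c_m\ge\sum_{i\ge1}\kappa_{2i}\Pr(S_i=m)>0 .
\]
The steps have finite mean and take both values $0$ and $1$ with positive probability. By the discrete renewal theorem, $\sum_i\Pr(S_i=m)$ has a positive limit as $m\to\infty$. By a Chernoff bound, the terms with $i>Cm$ contribute $o(1)$ when $C$ is large. Hence $c_m\gtrsim(m+1)^{-5/2}$.

Every kernel $\ip{x,y}^m$ is positive semidefinite. So $K$ dominates a positive multiple of the kernel given by $(1+t)\kappa(t)$. By \eqref{eq:bach}, the coefficient of $\Gamma_m$ in $\kappa$ is $\asymp(m+1)^{-4}$ for even $m$. Also, $t\Gamma_m$ is a convex combination of $\Gamma_{m+1}$ and $\Gamma_{m-1}$, with weight at least $1/2$ on the first. Thus the coefficient of $\Gamma_m$ in $(1+t)\kappa(t)$ is $\gtrsim(m+1)^{-4}$ for every $m$. Dividing by the dimension of the eigenspace finishes the proof.
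\end{proof}

To sample from $K$ we also need the fluctuations of $\|Q_j\phi\|$. These depend on the zeros of $Z$, for which we use the following estimate.

\begin{lemma}\label{lem:ball}
Let $X,X',D,D'$ be centered and jointly Gaussian. Suppose that $X,X'$ have unit variance and correlation $r\in(-1,1)$, and that $D,D'$ have variance at most $\sigma^2$. Then $\Pr(|X|\le|D|)\lesssim\sigma$, and for $p\in\{0,2\}$
\[
\E\Big[|DD'|^p\,1\big[|X|\le|D|,\ |X'|\le|D'|\big]\Big]\lesssim\frac{\sigma^{2p+2}}{\sqrt{1-r^2}} .
\]
\end{lemma}

\begin{proof}
Write the variables as linear forms of a standard Gaussian $g\in\R^4$, with $X=\ip{u,g}$ and $X'=\ip{u',g}$. Then $|D|,|D'|\le\sigma|g|$. The direction $\omega=g/|g|$ is independent of $|g|$, and the two events force $|\ip{u,\omega}|\le\sigma$ and $|\ip{u',\omega}|\le\sigma$. The projection of $\omega$ onto the plane of $u,u'$ is uniform on the unit disc. One strip meets the disc in area at most $4\sigma$, and the two strips meet in area $4\sigma^2/\sqrt{1-r^2}$.
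\end{proof}

\begin{lemma}\label{lem:mom}
Let $Y_j=2^{3j}\|Q_j\phi\|^2$. Then $(\E Y_j^p)^{1/p}\lesssim p+j$ for all $p\ge1$ and $j\ge0$. If $d\ge2$, then also $\E Y_j^2\lesssim1$.
\end{lemma}

\begin{proof}
For $j=0$ use $Y_0\le2\|Z\|^2$ and Minkowski's inequality. For $j\ge1$ put
\[
q=2^{j+2},\qquad h=2\pi/q,\qquad a_i=Z(\gamma(ih)),\qquad D_i=a_{i+1}-a_i .
\]
Let $I_i$ indicate that exactly one of $a_i,a_{i+1}$ is positive. Along a fixed circle, $Z$ has a mean-square derivative with covariance $-R''$. Admissibility therefore gives
\begin{equation}\label{eq:incr}
\Var D_i\lesssim h^2,\qquad\Var(D_i-D_{i'})\lesssim h^3|i-i'| .
\end{equation}
Comparing $f$ with its linear piece at $a_0$ shows that
\[
|f(a_1)-2f(a_0)+f(a_{-1})|\le\sqrt2\big(|D_0-D_{-1}|+I_0|D_0|+I_{-1}|D_{-1}|\big).
\]
The law of $\gamma$ is invariant under shifts, so \eqref{eq:diff} gives $\|Q_j\phi\|^2\lesssim U+V$, where
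\[
U=\E_\gamma(D_0-D_{-1})^2,\qquad V=\E_\gamma I_0D_0^2=\E_\gamma\frac1q\sum_{i=0}^{q-1}I_iD_i^2 .
\]
By \eqref{eq:incr} and Minkowski's inequality, $(\E U^p)^{1/p}\lesssim ph^3$.

To bound $V$, let $T$ be the maximum of $(D_i-D_{i'})^2/(h^3(i'-i))$ over $0\le i<q$ and $i<i'<i+q$. For fixed $\gamma$ this is a maximum of at most $q^2$ squares of centered Gaussians with bounded variance. So its $L^p$ norm is $\lesssim p+j$. If $I_i=1$, let $i'$ be the next index with $I_{i'}=1$. A period contains an even number of sign changes, so $i'<i+q$. The increments $D_i$ and $D_{i'}$ have opposite signs, whence
\[
D_i^2\le(D_i-D_{i'})^2\le Th^3(i'-i).
\]
The gaps $i'-i$ sum to at most $q$. Thus $V\le h^3\E_\gamma T$, which proves the first claim.

For the second claim, write $V^2$ as an average over two independent circles. Since $I_0=1$ implies $|a_0|\le|D_0|$, Lemma \ref{lem:ball} and \eqref{eq:nondeg} give
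\[
\E V^2\lesssim h^6\iint(1-\ip{x,y}^2)^{-1/2}\,dx\,dy .
\]
The integral is finite when $d\ge2$.
\end{proof}

\begin{lemma}\label{lem:one}
Let $\phi_1,\dots,\phi_n$ be independent copies of $\phi$, and let $\tilde K=\frac1n\sum_i\phi_i\otimes\phi_i$. Then $\E B(\tilde K,K)^2\lesssim r_n^2$.
\end{lemma}

\begin{proof}
Almost surely $\phi$ is orthogonal to the null space of $K$, so we delete the null degrees from each $Q_j$. Choose $J$ with $2^{Jd}\le n<2^{(J+1)d}$ and put $P=\sum_{j\le J}Q_j$. Every covariance $A$ satisfies $B(A,PAP)^2\le\tr((I-P)A)$. By Lemma \ref{lem:spec}, compressing $K$ and $\tilde K$ to the range of $P$ costs $O(2^{-3J})$ in expected squared distance.

We now work on that range, where $K$ is positive definite. Put $\Delta=\tilde K-K$ and $K_t=K+t\Delta$, so that $K_t\succeq(1-t)K$. Let $\mathcal L_t$ be the map $X\mapsto K_tX+XK_t$. Then $\mathcal L_t\succeq(1-t)\mathcal L_0$ for the Hilbert--Schmidt inner product. In an eigenbasis of $K_t$, with eigenvalues $\mu_a$, the derivative of $K_t^{1/2}$ has entries $\Delta_{ab}/(\sqrt{\mu_a}+\sqrt{\mu_b})$. Hence, for $0\le t<1$,
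\[
\Big\|\frac{d}{dt}K_t^{1/2}\Big\|_{HS}^2\le\ip{\Delta,\mathcal L_t^{-1}\Delta}\le\frac{\ip{\Delta,\mathcal L_0^{-1}\Delta}}{1-t}.
\]
The map $\mathcal L_0^{-1}$ divides each entry by a sum of two eigenvalues, and we keep the one from the lower block. Integrating in $t$ and using Lemma \ref{lem:spec}, we get
\[
B(\tilde K,K)^2\le\|\tilde K^{1/2}-K^{1/2}\|_{HS}^2\le4\ip{\Delta,\mathcal L_0^{-1}\Delta}\lesssim\sum_{j\le l\le J}2^{j(d+3)}\|Q_j\Delta Q_l\|_{HS}^2 .
\]
By independence, $\E\|Q_j\Delta Q_l\|_{HS}^2\le n^{-1}2^{-3j-3l}\E[Y_jY_l]$. For the original operators this gives
\[
\E B(\tilde K,K)^2\lesssim n^{-3/d}+\frac1n\sum_{j\le l\le J}2^{jd-3l}\,\E[Y_jY_l].
\]
If $d\ge2$, Lemma \ref{lem:mom} bounds the double sum by $C\sum_{j\le J}2^{j(d-3)}\lesssim nr_n^2$. If $d=1$, it gives $\E[Y_jY_l]\lesssim(l+2)^2$, and the double sum is bounded.
\end{proof}

We pass from one layer to many by the coupling of Basteri and Trevisan \cite{BT}.

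\begin{theorem}\label{thm:upper}
For all $d,L\ge1$,
\[
\cW_2(F,G)^2\le\E B(\hat k_L,k_L)^2\lesssim r_n^2 .
\]
\end{theorem}

\begin{proof}
Let $e_\ell^2=\E B(\hat k_\ell,k_\ell)^2$, so $e_0=0$. Given the first $\ell-1$ layers, the coordinates $z_i$ of $W_\ell\Phi_{\ell-1}$ are independent with law $GP(\hat k_{\ell-1})$. Extend them to conditionally independent pairs $(z_i,Z_i)$, each an optimal coupling with $GP(k_{\ell-1})$. The conditional law of $(Z_1,\dots,Z_n)$ does not depend on the earlier layers. So the $Z_i$ are also independent unconditionally.

Let $\tilde K$ be the kernel of $\tilde\Phi=n^{-1/2}(f(Z_i))_{i\le n}$. By \eqref{eq:feat}, $B(\hat k_\ell,\tilde K)^2\le\frac2n\sum_i\|z_i-Z_i\|^2$. By Lemma \ref{lem:spec}, $k_{\ell-1}$ comes from an admissible series, so Lemma \ref{lem:one} applies to $\tilde K$ with $K=k_\ell$. The triangle inequality gives $e_\ell\le\sqrt2\,e_{\ell-1}+Cr_n$. Induction and \eqref{eq:mix} finish the proof.
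\end{proof}

\section{Finite networks, lower bounds and uniform approximation}
\label{sec:lower}

The kernel $\hat k_L$ has rank at most $n$, which limits how close it can be to $k_L$. This does not bound $\cW_2(F,G)$ from below, because a mixture of Gaussians of low rank need not have low rank. Instead we build a test function from the weights of the network. It correlates with $F$ at frequency about $n^{1/d}$, and no coupling makes it correlate comparably with $G$.

\begin{theorem}\label{thm:lower}
For all $d,L\ge1$,
\[
\cW_2(F,G)\gtrsim n^{-3/(2d)},\qquad\E B(\hat k_L,k_L)^2\gtrsim\max(n^{-3/d},n^{-1}).
\]
Thus $\E B(\hat k_L,k_L)^2\asymp r_n^2$ for $d\neq3$. For $d\ge4$,
\[
\cW_1(F,G)\asymp\cW_2(F,G)\asymp n^{-3/(2d)} .
\]
\end{theorem}

\begin{proof}
Take any coupling of $F$ and $G$, and extend it to include the weights of the network. Let $T\ge1$ be a constant to be fixed below; until then, implied constants do not depend on it. Choose $M=2^j$ with $Tn\le M^d<2^dTn$, and put $Q=Q_j$. By \eqref{eq:bach}, $\tau=\tr(Qk_1)\asymp M^{-3}$.

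\emph{The test function.} Remove all non-linearities after the first: set $\Psi_1=\Phi_1$, $\Psi_\ell=n^{-1/2}W_\ell\Psi_{\ell-1}$ and $H=Q\ip{v,\Psi_L}$. If $w_i$ are the rows of $W_1$ and $\theta_i=w_i/|w_i|$, then
\[
H=n^{-1/2}\sum_{i=1}^na_i|w_i|\,Qf(\ip{\theta_i,\cdot}),\qquad a=n^{-(L-1)/2}W_2^\top\cdots W_L^\top v .
\]
The vector $a$ is independent of $W_1$. It has the law of $\sigma g$, where $g$ is standard Gaussian and $\sigma^2$ is an independent product of $L-1$ independent variables $\chi_n^2/n$. Moreover $\|Qf(\ip{\theta,\cdot})\|^2=\tau/(d+1)$ for every unit vector $\theta$. It follows that
\begin{equation}\label{eq:H}
\E\|H\|^2=\tau,\qquad\E\|H\|^4\lesssim\tau^2 .
\end{equation}

\emph{Correlation with $F$.} Since $f(t)=(t+|t|)/\sqrt2$, symmetry gives $\E f(\ip{g,b})\ip{g,b'}=\ip{b,b'}/\sqrt2$ for all $b,b'$. Applying this to the layers $L,\dots,2$ gives $\E\ip{\Phi_L(x),\Psi_L(y)}=2^{-(L-1)/2}k_1(x,y)$. Hence
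\begin{equation}\label{eq:FH}
\E\ip{F,H}=2^{-(L-1)/2}\tau\gtrsim M^{-3}.
\end{equation}

\emph{Correlation with $G$.} Put $X(\theta)=\ip{G,Qf(\ip{\theta,\cdot})}$. The operator with kernel $f(\ip{\theta,x})$ has squared eigenvalues $\lambda_m(\kappa)/(d+1)$. So $X$ is an isotropic Gaussian process of degree less than $2M$. By \eqref{eq:bach} and Lemma \ref{lem:spec}, its variance satisfies
\[
s^2\lesssim M^{-d-3}\tr(Qk_L)\lesssim M^{-d-6}.
\]
By \eqref{eq:geg}, $\E(X(\theta)-X(\theta'))^2\lesssim s^2M^2|\theta-\theta'|^2$.

Partition $\Sph$ into $O(M^d)$ cells of diameter $O(1/M)$. On each cell $\Omega$, Dudley's bound and Gaussian concentration give $\E\sup_\Omega X^4\lesssim s^4$. The number $N_\Omega$ of points $\theta_i$ in $\Omega$ is binomial with mean $O(1/T)$, so $\E N_\Omega^2\lesssim1/T$. Whatever the dependence between $X$ and the weights,
\[
\E\sum_iX(\theta_i)^2\le\sum_\Omega(\E N_\Omega^2)^{1/2}\big(\E\sup_\Omega X^4\big)^{1/2}\lesssim T^{-1/2}M^{-6}.
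\]
A second use of Cauchy--Schwarz gives
\[
\E|\ip{G,H}|\le\Big(\frac1n\sum_i\E\,a_i^2|w_i|^2\Big)^{1/2}\Big(\E\sum_iX(\theta_i)^2\Big)^{1/2}\lesssim T^{-1/4}M^{-3}.
\]

\emph{The output.} Fix $T$ so large that the last quantity is at most half of $\E\ip{F,H}$. Then $M\asymp n^{1/d}$, and \eqref{eq:FH} gives $\E\ip{F-G,H}\ge cM^{-3}$. By \eqref{eq:H}, $\E\|F-G\|^2\gtrsim M^{-3}$. This is the bound on $\cW_2$.

Now let $d\ge4$. Lemma \ref{lem:spec} and Theorem \ref{thm:upper} give
\[
(\E\|QF\|^2)^{1/2}\le(\E\|QG\|^2)^{1/2}+\cW_2(F,G)\lesssim M^{-3/2}.
\]
For $t>0$ we have $\|H\|\le t+\|H\|^2/t$. So by \eqref{eq:H},
\[
cM^{-3}\le t\,\E\|F-G\|+t^{-1}\E\big[\|Q(F-G)\|\,\|H\|^2\big]\le t\,\E\|F-G\|+Ct^{-1}M^{-9/2}.
\]
Taking $t=2CM^{-3/2}/c$ proves the bound on $\cW_1$.

\emph{The kernel.} The bound $n^{-3/d}$ follows from \eqref{eq:mix}. For the other bound, comparing standard deviations at each input gives
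\[
B(\hat k_L,k_L)^2\ge\int\big(\hat k_L(x,x)^{1/2}-1\big)^2dx .
\]
Given the earlier layers, $\hat k_L(x,x)$ has the law of $b^2A$, where $b\ge0$ is a constant and $A=\frac1n\sum_if(g_i)^2$. Since $\E A=1$,
\[
\E(b\sqrt A-1)^2\ge1-(\E\sqrt A)^2=\Var\sqrt A\gtrsim1/n .
\]
The last step holds because $\sqrt n(\sqrt A-1)$ has a non-degenerate Gaussian limit. The matching upper bounds are in Theorem \ref{thm:upper}.
\end{proof}

The kernel rates also hold for the correlated weights of \cite{HJ}. Let $\mathcal C$ be a bounded continuous covariance on $\R^{d+1}$. Let $w,w',w_1,\dots,w_n$ be independent standard Gaussian vectors. Suppose that
\[
\E f(\ip{w,x})\,\mathcal C(w,w')f(\ip{w',y})=\rho(\ip{x,y})
\]
with $\rho$ admissible. The stochastic kernel of \cite[Theorem 1]{HJ} is then $k^{(2)}(x,y)=\kappa(\rho(\ip{x,y}))$. This covers the squared exponential covariance of \cite[Corollary 2]{HJ}: after normalization, $\mathcal C\propto e^{-\alpha|w-w'|^2/2}$ gives $\rho(t)=\kappa(\beta t)/\kappa(\beta)$ with $\beta=\alpha/(1+\alpha)\in(0,1)$.

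\begin{corollary}
Draw $u_1,\dots,u_n\sim GP(\mathcal C)$ independently of each other and of the $w_j$, and let
\[
z_i(x)=\frac1n\sum_ju_i(w_j)f(\ip{w_j,x}),\qquad\hat k(x,y)=\frac1n\sum_if(z_i(x))f(z_i(y)).
\]
Then $\max(n^{-3/d},n^{-1})\lesssim\E B(\hat k,k^{(2)})^2\lesssim r_n^2$.
\end{corollary}

\begin{proof}
The processes $Z_i(x)=\E_wu_i(w)f(\ip{w,x})$ are independent and Gaussian, with covariance $\rho(\ip{x,y})$. Conditioning on $u_i$ shows that $\E\|z_i-Z_i\|^2\le\sup_w\mathcal C(w,w)/n$. The upper bound follows from \eqref{eq:feat} and Lemma \ref{lem:one}.

The law $GP(\hat k)$ is supported on a space of dimension at most $n$. So $B(\hat k,k^{(2)})^2$ is at least the sum of all but the $n$ largest eigenvalues of $k^{(2)}$. This sum is $\gtrsim n^{-3/d}$ by Lemma \ref{lem:spec}. Given the $w_j$, the values $z_i(x)$ are independent centered Gaussians of equal variance. So the last step in the proof of Theorem \ref{thm:lower} gives the bound $n^{-1}$.
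\end{proof}

We next show that the uniform norm has the same exponent.

\begin{theorem}\label{thm:sup}
For all $d,L\ge1$ we have $\E B_\infty(\hat k_L,k_L)^2\lesssim r_n^2(\log n)^{L+3}$. In particular, for $d\ge4$,
\[
n^{-3/(2d)}\lesssim\cW_1^\infty(F,G)\le\cW_2^\infty(F,G)\lesssim n^{-3/(2d)}(\log n)^{(L+3)/2}.
\]
\end{theorem}

\begin{proof}
We first prove, in the setting of Lemma \ref{lem:one}, that
\begin{equation}\label{eq:onesup}
\E B_\infty(\tilde K,K)^2\lesssim r_n^2\log^4n .
\end{equation}
We have $\E(Z(x)-Z(y))^2\le\rho'(1)|x-y|^2$. So $\Lambda(\phi)$ has Gaussian tails, by the theorems of Kolmogorov and Fernique. Dudley's bound gives $B_\infty(\tilde K,K)^2\lesssim1+\frac1n\sum_i\Lambda(\phi_i)^2$, and the right side has a bounded second moment. We may therefore assume that $n$ is large and discard events of probability $O(n^{-2})$.

Let $\varepsilon_j=C_02^{jd/2}n^{-1/2}\log n$, with $C_0$ a large constant. Let $J$ be the largest index with $\varepsilon_J\le1/4$, and put $\delta=\sum_{j\le J}\varepsilon_j2^{-3j/2}$. Then $2^{Jd}\asymp n/\log^2n$ and
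\[
2^{-3J/2}\lesssim\delta\lesssim r_n\log^{3/2}n .
\]
Delete the null degrees as before. Let $E_j$ be the range of $Q_j$, let $E_{\le j}=E_0\oplus\dots\oplus E_j$, and let $P$ project onto $E_{\le J}$. The vectors $\xi_i=K^{-1/2}P\phi_i$ satisfy $\E\,\xi_i\otimes\xi_i=I$. Define $A:E_{\le J}\to\R^n$ by $(Au)_i=n^{-1/2}\ip{\xi_i,u}$.

\emph{Low degrees.} Call a sample typical if $\Lambda(\phi)\le C\sqrt{\log n}$ and $Y_j\le C\log n$ for all $j\le J$. For large $C$, Lemma \ref{lem:mom} with $p=10\log n$ shows that this fails with probability $O(n^{-9})$. For a typical sample, Lemma \ref{lem:spec} shows that the projection of $\xi_i$ onto $E_{\le j}$ has squared norm $O(2^{jd}\log n)$.

When applying concentration inequalities we replace atypical samples by zero. With probability $1-O(n^{-8})$ this changes no sample. It changes $\E\,\xi_i\otimes\xi_i$ by at most $(\E\|\xi_i\|^4)^{1/2}O(n^{-9/2})=O(n^{-3})$.

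We use the following form of the matrix Bernstein inequality \cite{Tropp}. Take $n$ independent copies of a vector $\xi\in\R^N$ with $|\xi|^2\le b$ and $\E\,\xi\otimes\xi\preceq I$, where $b\ge1$. For $0<\varepsilon\le1$, their empirical second moment deviates from its mean by more than $\varepsilon$ in operator norm with probability at most $2Ne^{-cn\varepsilon^2/b}$. So for large $C_0$, outside an event of probability $O(n^{-2})$,
\begin{equation}\label{eq:iso}
|\ip{Au,Au'}-\ip{u,u'}|\le\varepsilon_j\|u\|\|u'\|\qquad(u,u'\in E_{\le j},\ j\le J).
\end{equation}

We correct $A$ to an isometry, one block at a time. Let $\Pi_j$ project onto $A(E_{\le j-1})$, with $\Pi_0=0$. For a unit vector $u\in E_j$, \eqref{eq:iso} gives $|\Pi_jAu|\le\sqrt2\,\varepsilon_j$. Therefore
\[
\big||(I-\Pi_j)Au|^2-1\big|\le\varepsilon_j+2\varepsilon_j^2\le2\varepsilon_j .
\]
The polar factor $U_j$ of $(I-\Pi_j)A|_{E_j}$ is thus an isometry within $4\varepsilon_j$ of $A|_{E_j}$. Its range lies in $A(E_{\le j})$ and is orthogonal to $A(E_{\le j-1})$. So the $U_j$ together define an isometry $U:E_{\le J}\to\R^n$.

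Let $\chi_\alpha$ be an orthonormal basis of harmonics for $E_{\le J}$, and put $b(x)=\sum_\alpha\chi_\alpha(x)K^{1/2}\chi_\alpha$. This is a feature map of $PKP$, and $Ab(x)=n^{-1/2}(P\phi_i(x))_{i\le n}$. By the addition theorem, $\|Q_jb(x)\|^2=\tr(Q_jK)\lesssim2^{-3j}$ for every $x$. Summing over the blocks,
\begin{equation}\label{eq:low}
\sup_x|Ab(x)-Ub(x)|\lesssim\delta .
\end{equation}

\emph{High degrees.} Put $\psi_i=(I-P)\phi_i$. By isotropy, $\E\psi_i(x)^2=\tr((I-P)K)\lesssim\delta^2$ for every $x$. A typical sample satisfies
\[
\|\psi_i\|_\infty\le\|\phi_i\|_\infty+\sum_{j\le J}\|Q_j\phi_i\|_\infty\lesssim\sqrt{\log n}\sum_{j\le J}2^{j(d-3)/2}\lesssim\delta\sqrt{n/\log n}.
\]
Apply the scalar Bernstein inequality and a union bound on an $n^{-3}$-net of size $O(n^{3d})$. Outside an event of probability $O(n^{-2})$, every point of the net satisfies
\begin{equation}\label{eq:high}
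\frac1n\sum_i\psi_i(x)^2\lesssim\delta^2 .
\end{equation}
The projection $P$ commutes with rotations and has norm $O(\sqrt n)$ on continuous functions. So $\Lambda(\psi_i)\lesssim\sqrt{n\log n}$, and \eqref{eq:high} extends to all $x$.

Let $b'$ be a feature map of $(I-P)K$, so that $|b'(x)|\lesssim\delta$. Let $\tilde\Phi=n^{-1/2}(\phi_i)_{i\le n}$. Then $Ub\oplus b'$ and $\tilde\Phi\oplus0$ are feature maps of $K$ and $\tilde K$. Their H\"older norms are $O(1)$ and $O(\sqrt{\log n})$. By \eqref{eq:low} and \eqref{eq:high} they differ by $O(\delta)$ at every input. Now \eqref{eq:featsup} proves \eqref{eq:onesup}.

\emph{Depth.} Let $e_\ell^2=\E B_\infty(\hat k_\ell,k_\ell)^2$. Repeat the proof of Theorem \ref{thm:upper} with couplings that are optimal for the uniform norm. Then $\E\sup_x|\Phi_\ell(x)-\tilde\Phi(x)|^2\le2e_{\ell-1}^2$. Both $\Lambda(\tilde\Phi)$ and $\Lambda(\Phi_\ell)\lesssim\prod_{l\le\ell}(\|W_l\|_{op}/\sqrt n)$ have bounded second moments. So \eqref{eq:featsup} and \eqref{eq:onesup} give
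\[
e_\ell\lesssim(e_{\ell-1}+1/n)\sqrt{\log n}+r_n\log^2n .
\]
Induction proves the first claim. The second follows from \eqref{eq:mix} and Theorem \ref{thm:lower}.
\end{proof}

\section{Non-linearities}
\label{sec:step}

For ReLU the exponent does not depend on the depth. The step function behaves differently. In this section $f(t)=\sqrt2\cdot1[t>0]$ and $\kappa(t)=1-\arccos(t)/\pi$. The kernels and networks are defined from these as in Section \ref{sec:background}.

\begin{theorem}
Let $d\ge3$ and $s_L=2^{-L}$. For the step activation,
\[
\big(\E B(\hat k_L,k_L)^2\big)^{1/2}\asymp n^{-s_L/d},\qquad n^{-s_L}\lesssim\cW_1(F,G)\le\cW_2(F,G)\lesssim n^{-s_L/d}.
\]
\end{theorem}

\begin{proof}
Each iterate $\kappa^{\circ\ell}$ has non-negative coefficients with sum one, and a positive linear coefficient. So it satisfies \eqref{eq:nondeg}. By induction,
\begin{equation}\label{eq:rough}
1-\kappa^{\circ\ell}(t)\sim C_\ell(1-t)^{s_\ell}\qquad(t\uparrow1),\quad C_\ell>0 .
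\end{equation}

\emph{Upper bound.} Let $Z\sim GP(k_{\ell-1})$, $\phi=f(Z)$ and $s=s_\ell$. In the notation of Lemma \ref{lem:mom}, we have $\|Q_j\phi\|^2\lesssim\E_\gamma I_0$ by \eqref{eq:diff}, and $\Var D_0\lesssim h^{4s}$ by \eqref{eq:rough}. Using two independent circles and Lemma \ref{lem:ball} with $p=0$, we get $\E\|Q_j\phi\|^4\lesssim2^{-4sj}$.

Truncate as in Lemma \ref{lem:one}. The Powers--St{\o}rmer inequality \cite{PS} bounds $\|\tilde K^{1/2}-K^{1/2}\|_{HS}^2$ by the trace norm of $\Delta=\tilde K-K$. The block $Q_j\Delta Q_l$ has rank $O(2^{jd})$ and expected Hilbert--Schmidt norm $O(n^{-1/2}2^{-s(j+l)})$. Since $d/2>2s$,
\[
\E B(\tilde K,K)^2\lesssim2^{-2sJ}+n^{-1/2}\sum_{j\le l\le J}2^{jd/2-s(j+l)}\lesssim n^{-2s/d}.
\]
In the proof of Theorem \ref{thm:upper} we may take each optimal coupling to be jointly Gaussian, since its cost depends only on its covariance. If $f(z_i(x))\ne f(Z_i(x))$, then $|Z_i(x)|\le|z_i(x)-Z_i(x)|$. Lemma \ref{lem:ball} and Jensen's inequality give $\E\|f(z_i)-f(Z_i)\|^2\lesssim e_{\ell-1}$, where $e_\ell^2=\E B(\hat k_\ell,k_\ell)^2$. Hence $e_\ell\lesssim e_{\ell-1}^{1/2}+n^{-s_\ell/d}$, and so $e_L\lesssim n^{-s_L/d}$.

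\emph{Lower bound for the kernel.} Write $\kappa^{\circ L}(t)=\sum_ic_it^i$. By \eqref{eq:rough} and Karamata's Tauberian theorem, $\sum_{i\ge m}c_i\asymp m^{-s_L}$. The kernel $\ip{x,y}^i$ has trace one and operator norm at most $\int|\ip{x,y}|^idy\lesssim i^{-d/2}$. Let $\Pi$ project onto the range of $\hat k_L$, which has dimension at most $n$. For large $C$,
\[
B(\hat k_L,k_L)^2\ge\tr((I-\Pi)k_L)\ge\frac12\sum_{i\ge Cn^{2/d}}c_i\gtrsim n^{-2s_L/d}.
\]

\emph{Lower bound for the output.} Take any coupling, and an independent uniformly random pair $x,y$ at angle $1/n$. With probability at least $1-1/\pi>2/3$, no neuron of the first layer separates $x$ from $y$, and then $F(x)=F(y)$. By \eqref{eq:rough}, $|G(x)-G(y)|\ge cn^{-s_L}$ with probability at least $2/3$. Both events hold with probability at least $1/3$. Therefore $2\E\int|F-G|\ge cn^{-s_L}/3$.
\end{proof}

\section{Related work}

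Gaussian limits of wide networks go back to Neal \cite{Neal}, and the kernels for ReLU and step units to Cho and Saul \cite{Cho}. Hazan and Jaakkola \cite{HJ} built a second infinite layer from a Gaussian process. Convergence at every depth was developed in \cite{Lee,Matthews,Hanin}. These works identify the limit, while we determine the distance to it.

On a finite set of inputs, Basteri and Trevisan \cite{BT} obtained the rate $n^{-1/2}$. It improves to $n^{-1}$ for non-degenerate covariances \cite{Trevisan,CP}, and this is optimal for a single input \cite{Favaro}. Non-Gaussian weights are treated in \cite{Celli,GKR}. The constants in these bounds depend on the inputs. Theorem \ref{thm:lower} shows that, for ReLU, the rate $n^{-1}$ cannot extend to $L^2(\Sph)$ when $d\ge2$, nor can $n^{-1/2}$ when $d\ge4$.

Functional rates for one hidden layer were given by Eldan, Mikulincer and Schramm \cite{EMS}. Klukowski \cite{Klukowski} used spherical harmonics to reach $n^{-3/(4d+2)}$ for ReLU, with spherical inner weights and random signs as outer weights. Wiederhold, Ayday and Ghoshdastidar \cite{WAG} obtain $n^{-1/2}$ in the uniform norm for one polynomial layer.

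For deep networks the closest work is that of Guth, M\'enard, Rochette and Mallat \cite{Guth}. They bound the Bures distance layer by layer in terms of eigenvalue decay, in a more general model. For the spectrum considered here their bound is $n^{-3/(4d+24)}$. Favaro et al.\ \cite{Favaro} obtain the Wasserstein rate $n^{-1/8}$ on a ball, in Sobolev norms under conditions on the limiting covariance and in uniform norms for smooth activations. They also obtain $n^{-1/2}$ in a weaker metric based on smooth test functions, to which our lower bounds do not apply.

Balasubramanian, Goldstein, Ross and Salim \cite{BGRS} treat Lipschitz activations and general weights in the uniform norm. Their exponent for one hidden layer approaches $1/(8d+6)$, and at larger depth each layer must be polynomially wider than the next. They ask whether the method of \cite{BT} extends to random fields. Theorem \ref{thm:sup} does this for Gaussian ReLU networks, with the optimal exponent when $d\ge3$.

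Several of our tools have precedents. Pairing consecutive sign changes in Lemma \ref{lem:mom} is a discrete form of an idea used for the map $u\mapsto|u|$ on Besov spaces \cite{BM}. The interpolation in Lemma \ref{lem:one} is a matrix analogue of the comparison of $\cW_2$ with a negative Sobolev norm \cite{Peyre}. The Powers--St{\o}rmer inequality was applied to wide networks in \cite{Favaro}. The new ingredients are the moment bounds for the frequency blocks of a deep neuron, their use at all scales together, and the test function of Theorem \ref{thm:lower}.

\section{Discussion}

For $d\ge4$, a ReLU network approaches its Gaussian process at the rate at which the best $n$-dimensional subspace approximates that process. Depth does not improve the exponent, although it raises the number of weights from order $n$ to order $n^2$. The reason is that a fixed fraction of the first layer passes linearly through all the later ones.

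Some cases remain open. When $d=3$ our bounds in $L^2$ differ by a factor $\sqrt{\log n}$. When $d\le2$ the kernel rate is exact, but the law of the output may converge faster than $n^{-1/2}$. For step activations we determine the exact rate only for the kernel. We have not optimized the logarithms in the uniform norm or the dependence of the constants on $d$ and $L$. Our networks have Gaussian weights and no biases, and it would be useful to know whether the same exponents hold without these restrictions.

\end{document}
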